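# THE DEGREE OF RATIONAL UPDATING FORMULAS FOR GRADIENT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mohammed, Hummel and Zucker compute the steepest feasible direction on the probability simplex by a loop of comparisons, and note that the rational formulas of relaxation labeling only approximate it. We ask what degree such a formula must have when it is written over a common positive denominator. The gradient is confined to the unit ball, and the optimal rate of ascent is assumed to exceed a small constant. On the worst face of the simplex with $n$ labels, degree $\Theta(n^{1/4})$ is necessary and sufficient merely to produce a feasible direction which goes uphill. To secure a fraction $\rho$ of the optimal rate, degree of order $n^{1/4}+\sqrt{\rho n}/\ln(2/\rho)$ is necessary, and it is sufficient for all $\rho$ up to a small constant. For $\rho=1-\varepsilon$ with $0<\varepsilon\le n^{-10}$, the least degree is $n^2$ to within a factor $O(\ln^4(1/\varepsilon))$.

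## Section 1. Formulation of the Degree Problem.

Let $\mathbb K$ be the probability simplex in $\mathbb R^n$, and fix $x\in\mathbb K$. Put $D=\{i\mid x_i=0\}$, let $E$ be its complement, and write $m=\#E$. The tangent cone at $x$ is

$$T_x=\Big\{v\in\mathbb R^n \;\Big|\; \sum v_i=0,\ v_i\ge0 \text{ for } i\in D\Big\}.$$

Problem P of [1] asks, for a given $q$, to maximize $q\cdot u$ over $u\in T_x$ with $\|u\|\le1$. Its value is $\|y\|$, where $y=y(q)$ is the projection of $q$ onto $T_x$. When $y\ne0$, its solution is $y/\|y\|$. The algorithm of [1] finds the root $t$ of

$$F(\tau)=\sum_{i\in E}(q_i-\tau)+\sum_{i\in D}(q_i-\tau)_+ \tag{1}$$

and sets $y_i=q_i-t$ on $E$ and $y_i=(q_i-t)_+$ on $D$.

The customary updating rules make no comparisons. They evaluate polynomials in $q$ and divide by a normalizing sum. For example, the rule of [2] moves $x$ by a positive multiple of the vector with components $x_i(q_i-x\cdot q)$. A common positive denominator does not affect the direction. We therefore define a *formula of degree $d$* to be a polynomial map $R:\mathbb R^n\to\mathbb R^n$ of total degree at most $d$. Its coefficients may depend on $n$ and $x$ in any way.

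We require a formula to work only on well conditioned data. Fix $\kappa\in(0,1/2]$, and call $q$ *admissible* if $\|q\|\le1$ and $\|y(q)\|\ge\kappa$. For $0\le\rho<1$, a formula has *efficiency $\rho$* at $x$ if

$$R(q)\in T_x\quad\text{and}\quad q\cdot R(q)>\rho\,\|y(q)\|\,\|R(q)\|\qquad\text{for all admissible }q .$$

Efficiency $0$ means only that the direction is feasible and goes uphill.

**Problem R:** Find the least degree $d(n,\rho)$ for which a formula of efficiency $\rho$ exists at every $x\in\mathbb K$.

Suppose that $\kappa$ is at most a certain absolute constant $\kappa_0$, and that $n$ is large. We shall show that

$$d(n,\rho)=\Theta\Big(n^{1/4}+\frac{\sqrt{\rho n}}{\ln(2/\rho)}\Big)\qquad\text{for }0\le\rho\le\rho_0(\kappa),$$

where the second term is read as zero when $\rho=0$. The lower bound holds for all $\rho<1$. We shall also show that

$$n^2/9\le d(n,1-\varepsilon)\le O\big(n^2\ln^4(1/\varepsilon)\big)\qquad\text{for }0<\varepsilon\le n^{-10}.$$

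The constants in the upper bounds depend on $\kappa$.

## Section 2. Methodology and earlier work

When comparisons are allowed, Problem P is easy. A loop like that of [1] was later used by Michelot to project onto the simplex itself [3]. The threshold can be found in linear time by median search [4], and the tangent cone has been treated again in [5].

It is observed in [1] that the familiar formulas do not solve Problem P, and that the rule of [2] cannot leave a face. This leaves open the possibility of a better formula of modest degree. We know of no earlier bound for Problem R.

There is some reason to expect a good formula. Polynomials need degree of order $1/\delta$ to approximate $s_+$ within $\delta$ on $[-1,1]$, but Newman showed that rational functions need only $O(\ln^2(1/\delta))$ [6]. Telgarsky extended this to networks of positive parts, and obtained lower bounds by counting the oscillations of a sawtooth [7].

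Two kinds of lower bound in many variables are close to ours. Nemirovski and Semenov showed that polynomial approximation on a Euclidean ball cannot be uniform in the dimension [8], but their result allows no denominator. Lower bounds for rational functions on the Boolean cube, such as Sherstov's [9], allow one, but on the cube the degree never exceeds $n$ and every function of one coordinate is linear.

Why should the denominator not help here? Following Minsky and Papert [10], we may average a formula over permutations, so that labels with equal $q_i$ receive equal updates. We give one group of labels a positive value, and give further groups negative values near $-1,-4,-9,\dots$. An uphill direction must favor the first group. We then let one further label slide through all these values, and show by interpolation that its update cannot change quickly enough. The use of the squares, with extra nodes to force decay, is taken from Špalek's dual polynomial [11].

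The difficulty is that the normalization may change enormously as this label slides, which is just how Newman's functions work. Our main step is to prevent this. We keep many spare labels, and set them so that the normalization is already nearly as large as it can be. The sliding label then moves along a parabola on which the other spare labels make room for it.

Two limits of the results should be kept in mind. They do not apply to rules which branch, such as truncation. Also, the degree is counted after all denominators are cleared, and it is not a count of arithmetic operations.

## Section 3. The Test Directions

In this section and the next, $c$ and $C$ denote positive absolute constants, and $n$ is sufficiently large. A small constant $\beta\le1/4$ and a large constant $C_0$ will be fixed in Section 4.

Take any $x$ with $m=\lfloor n/2\rfloor$, and put

$$N=\lfloor n/20\rfloor,\qquad N_+=\lceil\beta N\rceil\le2\beta N,\qquad X=\sqrt N,\qquad H=\rho\sqrt{\beta N}/9 .$$

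If $\rho=0$, let $k=\lceil C_0\ln n\rceil$ and $\eta(z)=z$. If $\rho>0$, let $k=\lceil C_0\ln(2/\rho)\rceil$ and $\eta(z)=z-4z^2/H$. Put

$$Z=\{1,4,9,\dots,k^2\}\cup\{2,3,5\},\qquad L=100k,\qquad J=k+\lceil\ln n\rceil .$$

Note that $\sum_{\nu\in Z}1/\nu<2.7$. It will be enough to treat three cases:

- Case I: $\rho=0$.
- Case II: $0<\rho<n^{-1/4}$ and $H\ge8k^2$.
- Case III: $\rho\ge n^{-1/4}$. Here $H\ge cn^{1/4}\ge8JL\ge 8k^2$.

In each case $k=O(\ln n)$. The following steps define a direction $q$, using disjoint groups of labels in $D$.

0. Accept a vector $w$ in the set
$$\Omega=\{w\in\mathbb R^N\mid \|w_+\|\le H,\ \|w_-\|\le X\},$$
where $w=w_+-w_-$ is the splitting into positive and negative parts.

1. Give $N_+$ labels the value $\eta(1)$.

2. For each $\nu\in Z$, give $\lceil N\nu^{-3}\rceil$ labels the value $\eta(-\nu)$.

3. In Case III only, for each integer $j$ with $1\le|j|\le J$, give $\lceil H^2/(40L^2j^4)\rceil$ labels the value $\eta(Lj)$.

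4. Give $N$ spare labels the values $w$. Set all other components, including those in $E$, to zero.

At most $5N\le\#D$ labels are used. The lower bounds on $H$ give

$$\tfrac12\le\eta(1)\le1,\qquad -2\nu\le\eta(-\nu)\le-\nu,\qquad |\eta(Lj)|\le2L|j| ,$$

the last in Case III. Since $q$ vanishes on $E$, an uphill direction has to leave the face.

**Proposition:** Let $\kappa\le\kappa_0=\sqrt\beta/12$, and suppose that some formula of degree $d$ has efficiency $\rho$ at $x$. Then there is a polynomial map $R$ of degree at most $d$ with the following properties.

(a) For every $q\in\mathbb R^n$ and $i,j\in D$, if $q_i=q_j$ then $R_i(q)=R_j(q)$.

(b) Let $G(w)$ be the common value of $R_i(q)$ on the group of step 1. For every $w\in\Omega$, we have $R_i(q)\ge0$ on $D$, and

$$H\|R(q)\|+\sum_{q_i<0}|q_i|\,R_i(q)<N_+G(w). \tag{2}$$

**Proof.** The squares of the components set in step 2 sum to at most $4N\sum1/\nu+O(k^5)\le12N$. Those of step 3 sum to at most $H^2/3+8L^2J^3\le H^2$. Hence $\|q\|^2\le16N$.

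The tangent vector equal to $1$ on the group of step 1 and to $-N_+/m$ on $E$ has norm at most $\sqrt{2N_+}$. Its inner product with $q$ is at least $N_+/2$. So $\|y(q)\|\ge\sqrt{\beta N}/3$, and $q/(4\sqrt N)$ is admissible.

Let $R^0$ be the given formula, and define

$$R(q)=\sum_\pi\pi^{-1}R^0\big(\pi q/(4\sqrt N)\big),$$

where $\pi$ runs over the permutations of $D$. Then $R(\pi q)=\pi R(q)$, which gives (a).

For a test direction, each summand $v$ lies in $T_x$ and satisfies $q\cdot v>\rho\|y(q)\|\,\|v\|\ge3H\|v\|$. So $R(q)\in T_x$ and $q\cdot R(q)>3H\|R(q)\|$. The positive components of $q$ outside step 1 have norm at most $2H$. Therefore

$$q\cdot R(q)\le N_+G(w)+2H\|R(q)\|-\sum_{q_i<0}|q_i|R_i(q),$$

and (2) follows.

## Section 4. Proof of the Lower Bound

By (2), the polynomial $G$ is positive on $\Omega$. It plays the part of the denominator. We first find a curve on which it is under control.

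**Lemma 1.** Let $d\le\sqrt N$. After multiplying $R$ by a positive constant, there are an interval $I$ and a polynomial curve $w(z)$, one of whose components is $\eta(z)$, such that

$$G(w(0))=1,\qquad\text{and}\qquad w(z)\in\Omega,\quad G(w(z))\le2\quad\text{for }z\in I .$$

In Case I the curve is linear and $I=[-X,0]$. Otherwise it is quadratic and $I=[-\lambda,\lambda]$, where $\lambda=\sqrt{HX}/4$.

**Proof:** Let $M_j$ be the maximum of $G$ over the points of $\Omega$ with at most $j$ nonzero components. Write $w_T$ for $w$ with its components outside $T$ set to zero. If $w\in\Omega$, then $w_T\in\Omega$. No monomial of $G$ involves more than $d$ variables, so inclusion and exclusion gives

$$G(w)=\sum_{\#S\le d}\ \sum_{T\subseteq S}(-1)^{\#S-\#T}G(w_T).$$

Thus $M_N\le(2N+1)^dM_d<2^{N-d}M_d$. Consequently $M_{j+1}\le2M_j$ for some $j$ with $d\le j<N$.

Normalize so that $M_j=1$, and let this maximum be attained at $w^*$. Write $a=w^*_+$ and $b=w^*_-$. Let $e$ be the unit vector of a component at which $w^*$ vanishes. The curves below pass through $w^*$ at $z=0$ and have at most $j+1$ nonzero components. So it remains only to check that they stay in $\Omega$.

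In Case I we have $a=0$. Take $w(z)=-(1+z/X)b+ze$. On $I$ this is nonpositive and has norm at most $X$.

In the other cases put $s=z/\lambda\in[-1,1]$ and $\sigma=s^2X/(2H)$, and take

$$w(z)=(1-\sigma)a-(1-s^2)b+\eta(z)e .$$

Here $\eta=\lambda s-Xs^2/4$. So $\eta\le H/16$, and $\eta_+^2\le\lambda^2s^2=H^2\sigma/8$. The first bound applies when $\sigma\ge1$ and the second when $\sigma\le1$, and they give

$$\|w(z)_+\|^2\le(1-\sigma)_+^2H^2+\eta_+^2\le H^2 .$$

Also $\lambda\le X/4$, so $|\eta|\le X|s|/2$. Hence

$$\|w(z)_-\|^2\le\sigma^2H^2+(1-s^2)^2X^2+\eta^2\le X^2\Big(\frac{s^2}4+1-s^2+\frac{s^2}4\Big)\le X^2 .$$

This proves the lemma.

For a polynomial $f$, let $|f|_r$ denote its maximum modulus on the complex disc $|z|\le r$.

**Lemma 2.** There is an absolute constant $C_1\ge1$ such that the following hold for every polynomial $f$.

(a) If $k\ge3$, then
$$|f(1)|\le C_1\sum_{\nu\in Z}\nu^{-3}|f(-\nu)|+C_1\,7^{-k}|f|_{8k^2}.$$

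(b) If $L\ge10$ and $1\le r\le4JL$, then
$$|f|_r\le C_1r^5e^{\pi r/L}\Big(\sum_{i=1}^5|f(-i)|+\sum_{1\le|j|\le J}\frac{|f(Lj)|}{(Lj)^4}+63^{-J}|f|_{8JL}\Big).$$

**Proof:** Let $\omega$ be a polynomial with simple zeros $\zeta$. For a circle enclosing $z$ and these zeros, the residue theorem gives

$$f(z)=\sum_\zeta\frac{f(\zeta)\,\omega(z)}{\omega'(\zeta)(z-\zeta)}+\frac1{2\pi i}\oint\frac{f(\xi)\,\omega(z)}{\omega(\xi)(\xi-z)}\,d\xi . \tag{3}$$

We also use the fact that, for $1\le j\le k$,

$$\prod_{i\le k,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(k-j)!\,(k+j)!}{2\,(k!)^2}\ge\frac12 . \tag{4}$$

For (a), take $\omega(z)=\prod_{\nu\in Z}(1+z/\nu)$, so that $\omega(1)\le e^3$. If $\nu$ is a square, the factors belonging to $2,3,5$ have a product of modulus at least $c\nu^3$ at $-\nu$. So (4) gives $|\omega'(-\nu)|\ge c\nu^2$.

The same bound holds for $\nu=2,3,5$, because the products $\prod_{i\le k}(1-\nu/i^2)$ are nonzero and have a nonzero limit. On $|\xi|=8k^2$, every factor of $\omega$ has modulus at least $7$. Now apply (3) with $z=1$.

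For (b), take

$$\omega(z)=\prod_{i=1}^5(z+i)\prod_{j=1}^J\Big(1-\frac{z^2}{L^2j^2}\Big).$$

Let $|z|\le r$. Bounding factor by factor, and using the product formula for $\sinh$, we find that $|\omega(z)|$ and each $|\omega(z)/(z-\zeta)|$ are at most $(6r)^5e^{\pi r/L}$.

By (4), with $J$ in place of $k$, we have $|\omega'(Lj)|\ge(Lj)^4/32$. Further, $|\omega'(-i)|\ge\prod_j(1-1/(4j^2))\ge1/2$. On $|\xi|=8JL$ we have $|\omega(\xi)|\ge63^J$ and $|\xi-z|\ge4JL$. Again (3) gives the result.

We now fix $\beta=1/(48C_1)$.

**Theorem 1:** If $\kappa\le\kappa_0$, $n$ is large, and $0\le\rho<1$, then

$$d(n,\rho)\ge c\Big(n^{1/4}+\frac{\sqrt{\rho n}}{\ln(2/\rho)}\Big).$$

**Proof:** We shall derive a contradiction from the assumption

$$d\le\sqrt X/20\ \text{ in Case I},\qquad d\le\lambda/(1600k)\ \text{ in Cases II and III}. \tag{5}$$

This suffices. Efficiency $\rho$ implies efficiency $0$, so Case I supplies the term $n^{1/4}$ for every $\rho$. The second term has the order of $\lambda/k$. If $\rho>0$ falls under neither Case II nor Case III, then $H<8k^2$. In that event $\lambda/k\le\sqrt X$, and the first term dominates.

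Take the curve of Lemma 1. Let $f(z)$ be the component of $R$ at the spare label whose value is $\eta(z)$, and let $g(z)=G(w(z))$. These are polynomials of degree at most $d$ in Case I, and at most $2d$ otherwise.

By part (a) of the Proposition,

$$f(1)=g(1). \tag{6}$$

For the same reason, $f(-\nu)$ is the value of $R$ on a group of step 2. In Case III, $f(Lj)$ is its value on a group of step 3. These nodes lie in $I$, since $k^2\le X$ and $\lambda\ge H/4$. So (2), together with $g\le2$ on $I$, gives

$$0\le f(-\nu)\le\frac{2N_+}{\nu\cdot N\nu^{-3}}\le4\beta\nu^2, \tag{7}$$

and in Case III,

$$|f(Lj)|\le\frac{2N_+}{H}\cdot\frac{\sqrt{40}\,Lj^2}{H}\le\frac{CLj^2}{\rho^2}. \tag{8}$$

Inequality (2) also gives $|f|\le N$ on $[-X,-1]$ in Case I, and on all of $I$ in the other cases.

We extend these bounds to complex $z$ by Bernstein's inequality [12]. A polynomial of degree $p$ which is bounded by $M$ on $[-1,1]$ is bounded by $M\big(|s|+\sqrt{1+|s|^2}\big)^p\le Me^{p|s|}$ at every complex $s$.

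In Case I, substitute $z=-Xs^2$ in $g$ and $z=-1-(X-1)s^2$ in $f$. This gives

$$|g(z)|\le2e^{2d\sqrt{|z|/X}},\qquad|f(z)|\le Ne^{2d\sqrt{|z+1|/(X-1)}} .$$

In the other cases, substitute $z=\lambda s$ to obtain

$$|g(z)|\le2e^{2d|z|/\lambda},\qquad|f(z)|\le Ne^{2d|z|/\lambda}.$$

In every case (5) implies $|g|_{20}\le4$. Since $g(0)=1$, Schwarz's lemma gives $|g(1)-1|\le5/20$. By (6),

$$f(1)\ge3/4 . \tag{9}$$

Next we claim that $|f|_{8k^2}\le CBe^k$, where $B=n$ in Case I and $B=\rho^{-4}$ otherwise, and where $C$ does not depend on $C_0$.

In Cases I and II, the bounds above give $|f|_{8k^2}\le Ne^k$, and $N\le B$. In Case III they give $|f|_{8JL}\le Ne^J\le e^{2J}$. We then apply Lemma 2(b) with $r=8k^2$. By (7) and (8), the quantity in parentheses there is at most $C\rho^{-2}$. Hence

$$|f|_{8k^2}\le Ck^{10}e^{8\pi k/100}\rho^{-2}\le CBe^k,$$

as claimed.

Finally, Lemma 2(a) and (7) yield

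$$f(1)\le12\beta C_1+CB(e/7)^k .$$

The first term is $1/4$. By the definition of $k$, the second is at most $1/4$ if $C_0$ is a large enough absolute constant. This contradicts (9), and the proof is complete.

## Section 5. A Formula of Least Degree

From now on, $c$ and $C$ may depend on $\kappa$. Let $x\in\mathbb K$ be arbitrary, and put $\theta=\kappa/(4\sqrt m)$. Given a function $A$ on $[-3,2]$ and a vector $q$ with $\|q\|\le1$, compute $R$ as follows.

1. Set $g_i=q_i-\frac1m\sum_{j\in E}q_j$ and $s_i=g_i-\theta$ for all $i$.

2. For $i\in D$, set $R_i=s_iA(s_i)$.

3. For $i\in E$, set $R_i=ag_i-\frac1m\sum_{j\in D}R_j$, where $a=A(\theta)$.

**Lemma 3.** Suppose that $-2\le A\le0$ on $[-3,0]$, that $A$ is nonnegative and nondecreasing on $[0,2]$, and that

$$a\ge\frac{320\,n}{\kappa^2m}. \tag{10}$$

Let $0<h\le1$ and $b=\max(a,A(h))$. Then $R$ has efficiency $c\min(h,\sqrt{a/b})$.

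**Proof:** By construction $R\in T_x$. Also $q\cdot v=g\cdot v$ for every $v\in T_x$.

Let $q$ be admissible, and let $u$ solve Problem P. Then $\sum_Du_i=-\sum_Eu_i\le\sqrt m$. So the labels in $D$ with $g_i<2\theta$ contribute at most $\kappa/2$ to $g\cdot u\ge\kappa$. Applying the Cauchy–Schwarz inequality to the remaining labels gives

$$\sum_Eg_i^2+\sum_{i\in D,\ g_i\ge2\theta}g_i^2\ge\kappa^2/4 .$$

For $i\in D$ with $g_i\ge2\theta$ we have $R_i\ge ag_i/2$. Therefore

$$\Gamma:=a\sum_Eg_i^2+\sum_{i\in D,\ s_i>0}g_iR_i\ \ge\ \frac{a\kappa^2}8\ \ge\ \frac{40n}m .$$

Consider the labels in $D$ with $s_i\le0$. They satisfy $R_i\le2(|g_i|+\theta)$, and

$$\sum(|g_i|+\theta)^2\le\sum\big(|q_i|+2/\sqrt m\big)^2\le10n/m .$$

So they reduce $g\cdot R$ by at most $20n/m$, and $q\cdot R\ge\Gamma/2$.

It remains to bound the norm. Since $\sum_Eg_i^2\le1$,

$$\|R\|\le a+\Big(\sum_DR_i^2\Big)^{1/2}+\frac1{\sqrt m}\sum_DR_i .$$

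The first term is at most $8\Gamma/\kappa^2$. The contributions to the other two are as follows.

- Labels with $s_i\le0$ add at most $14n/m\le\Gamma$ to the two together.
- Labels with $s_i>0$ add at most $\Gamma/(\theta\sqrt m)=4\Gamma/\kappa$ to the third term.
- Labels with $0<s_i\le h$ have $R_i^2\le bg_iR_i$. They add at most $\sqrt{b\Gamma}\le C\Gamma\sqrt{b/a}$ to the second term.
- Labels with $s_i>h$ add at most $\Gamma/h$ to the second term.

Thus $\|R\|\le C\Gamma(\sqrt{b/a}+1/h)$. Since $\|y(q)\|\le1$, the lemma follows.

Note that $A$ need not be a polynomial here. Taking a step function shows that one comparison per label already gives constant efficiency. To obtain a formula, we replace the step by a polynomial.

**Lemma 4.** For $0<\Lambda\le h\le1$ there is a nondecreasing polynomial $V$ of degree $O(\sqrt h/\Lambda)$ such that $V(0)=0$, $|V|\le1$ on $[-3,h]$, and

$$V(s)\ge c\min(1,s/\Lambda)\ \text{ for } s\ge0,\qquad V(h)-V(s)\le C\Lambda/s\ \text{ for } 0<s\le h .$$

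**Proof:** Let $r=\lceil10\sqrt h/\Lambda\rceil$. Since $\pi/r\le0.32\sqrt h$, there is an $\alpha\in[\sqrt h,1.32\sqrt h]$ with $\cos r\alpha=0$. Then $0.4h\le1-\cos\alpha\le0.9h$.

Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, and put $U(\tau)=\mathcal T_r(\cos\alpha+\tau/4)$. Then $U(0)=0$, and $|U|\le1$ on $[-3,h]$.

For $|\tau|\le h$, write $\cos\alpha+\tau/4=\cos(\alpha-\phi)$. Throughout this range $\sin(\alpha-\phi)$ is comparable to $\sqrt h$, so $r|\phi|$ is comparable to $|\tau|/\Lambda$. Since $|U(\tau)|=|\sin r\phi|$, it follows that $|U(\tau)|$ is comparable to $|\tau|/\Lambda$ for $|\tau|\le c\Lambda$. Consequently

$$V(s)=c'\Lambda\int_0^s\big(U(\tau)/\tau\big)^2\,d\tau$$

has all the stated properties, for a small constant $c'$.

**Theorem 2:** There is a $\rho_0=\rho_0(\kappa)>0$ such that, for large $n$ and $0\le\rho\le\rho_0$,

$$d(n,\rho)\le C\Big(n^{1/4}+\frac{\sqrt{\rho n}}{\ln(2/\rho)}\Big).$$

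**Proof:** It suffices to reach efficiency $c\rho$ within this bound for all sufficiently small $\rho\ge n^{-1/2}$. The theorem then follows on replacing $\rho$ by $\max(\rho/c,n^{-1/2})$.

Put $\ell=\ln(1/\rho)$. For parameters $p$ and $\Lambda$ chosen below, let $h=\max(\rho,\Lambda)$, take $V$ from Lemma 4, and set

$$A(s)=\mathcal T_p(1+V(s))-1 .$$

This function has the signs, the lower bound and the monotonicity required in Lemma 3. The resulting formula has degree

$$O\big(p\sqrt\rho/\Lambda+p/\sqrt\Lambda\big). \tag{11}$$

For $0\le v\le1$ we have $\mathcal T_p(1+v)=\cosh(p\operatorname{arccosh}(1+v))$, which lies between $\cosh(p\sqrt v)$ and $e^{2p}$.

Suppose first that $n/m\le\ell^4$. Take $p=\lfloor\ell\rfloor$ and $\Lambda=\delta p^2/\sqrt n$, where $\delta$ is a small constant. Since $\cosh u-1\ge u^6/720$,

$$a\ge c\min\big(\ell^2,\ \delta^{-1}\sqrt{n/m}\big)^3 .$$

So (10) holds when $\delta$ and $\rho$ are small enough. Also $A(h)\le e^{2p}\le\rho^{-2}$, so $\sqrt{a/b}\ge\rho$. Lemma 3 gives efficiency $c\rho$, and (11) is $O(\sqrt{\rho n}/\ell+n^{1/4})$.

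Suppose now that $n/m>\ell^4$. Take $p=\lceil C'\ln(2n/m)\rceil$ and $\Lambda=\theta/p$. Then $V(\theta)\ge c$, so (10) holds if $C'$ is large.

If $\theta\ge h$, then $b=a$. Otherwise $V(h)-V(\theta)\le C/p$, and $b\le Ca$ because $\operatorname{arccosh}(1+v)$ is Lipschitz for $v\ge c$. Again the efficiency is $c\rho$.

The degree (11) is now $O(p^2\sqrt{\rho m}+p^{3/2}m^{1/4})$. Since $p^2\le C(n/m)^{1/4}$ and $(m/n)^{1/4}<1/\ell$, this is also $O(\sqrt{\rho n}/\ell+n^{1/4})$. The proof is complete.

## Section 6. Nearly Exact Formulas

The projection is linear on each of a collection of regions, whose geometry is discussed in [1]. A nearly exact formula must detect the passage from one region to the next. We show that a single parabola can make on the order of $n^2$ such passages. Counting sign changes along a parabola is a device of Minsky and Papert [10]. The upper bound applies Newman's construction in the manner of [7].

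**Theorem 3:** For large $n$ and $0<\varepsilon\le n^{-10}$,

$$n^2/9\le d(n,1-\varepsilon)\le Cn^2\ln^4(1/\varepsilon).$$

**Proof:** For the lower bound, let $N=\lfloor n/2\rfloor-1$ and $\delta=1/(8n^2)$. Choose $x$ with $\#D=2N-1$, so that $m\ge3$. For $0\le s\le N$, define $q(s)$ as follows.

- In $D$, give $N-1$ labels the values $s-1,\dots,s-(N-1)$.
- Number the other labels of $D$ as $i=1,\dots,N$, and give them the values $i\delta$.
- In $E$, give three labels the values $N^2$, $-N^2$ and $-s(s-1)/2-\sum_{i\le N} i\delta$. Give the rest the value $0$.

Then $\sqrt2N^2\le\|y\|\le\|q(s)\|\le2N^2$, so $q(s)/(2N^2)$ is admissible.

Let $\sigma$ be the fractional part of $s$. Since $\sum_j(s-j)_+=s(s-1)/2+\sigma(1-\sigma)/2$, the function (1) satisfies

$$F(0)=\sigma(1-\sigma)/2 .$$

Its slope lies between $-n$ and $-1$. Thus the threshold $t(s)$ is continuous. It is $0$ at the integers, and at least $1/(8n)>N\delta$ at the half-integers.

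Choose coefficients $c_i$ so that $\sum_{i=1}^Nc_i(i\delta-t)_+$ equals $(-1)^j\delta$ at $t=j\delta$, for $0\le j<N$. These coefficients are the changes of slope of a sawtooth, so $|c_i|\le4$. Put $W(v)=\sum_{i=1}^Nc_iv_i$.

Each of the $N$ intervals from an integer to the next half-integer contains $N$ successive points at which $W(y)$ equals $\delta$ and $-\delta$ alternately. At these points the solution $u=y/\|y\|$ satisfies $|W(u)|\ge\delta/(2N^2)$.

Let $R$ have efficiency $1-\varepsilon$, and put $v=R/\|R\|$, evaluated at $q(s)/(2N^2)$. Since $y$ is the projection of $q$ onto the cone $T_x$, we have $y\cdot v\ge q\cdot v>(1-\varepsilon)\|y\|$. So $\|v-u\|<\sqrt{2\varepsilon}$, and for large $n$,

$$|W(v)-W(u)|\le4\sqrt{2N\varepsilon}<\delta/(2N^2).$$

Therefore $W\big(R(q(s)/(2N^2))\big)$ changes sign at least $N(N-1)$ times. It is a polynomial in $s$ of degree at most $2d$. Hence $d\ge N(N-1)/2\ge n^2/9$.

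For the upper bound, let $x$ be arbitrary, and now put $\delta=\kappa^2\varepsilon/(64n^4)$. Newman [6] proved that, for $r\ge5$, the polynomial $\psi(z)=\prod_{j=0}^{r-1}(z+e^{-j/\sqrt r})$ satisfies $|\psi(-z)/\psi(z)|\le e^{-\sqrt r}$ on $[e^{-\sqrt r},1]$. Take $r=\lceil\ln^2(1/\delta)\rceil$ and

$$S(z)=\frac{\psi(z)^2}{\psi(z)^2+\psi(-z)^2}.$$

On the real line $S$ has a positive denominator and takes values in $[0,1]$. For $\delta\le|z|\le1$, it is within $\delta$ of the indicator of $z>0$.

Put $\chi_i=1$ on $E$. For $i\in D$, put

$$F_i=\sum_{j\in E}(q_j-q_i)+\sum_{j\in D}(q_j-q_i)\,S\Big(\frac{q_j-q_i}2\Big),\qquad\chi_i=S\Big(-\frac{F_i}{2n}\Big).$$

For $\|q\|\le1$ we have $|F_i|\le2n$ and $|F_i-F(q_i)|\le2n\delta$. Also $|F(q_i)|\ge|q_i-t|$. So $\chi_i$ is within $\delta$ of the indicator of $q_i>t$ whenever $|q_i-t|\ge4n\delta$. In all cases,

$$|\chi_i(q_i-t)-y_i|\le4n\delta .$$

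Summing over $i$, and using $\sum y_i=0$ and $\sum\chi_i\ge1$, we see that $\tilde t=\sum\chi_iq_i/\sum\chi_i$ is within $4n^2\delta$ of $t$. The numbers $\chi_i(q_i-\tilde t)$ therefore sum to zero and lie within $8n^2\delta$ of the $y_i$.

Add $8n^2\delta$ to those in $D$, and subtract the total in equal shares from those in $E$. The result is a vector $\tilde y\in T_x$ with $\|\tilde y-y\|\le16n^4\delta$. For admissible $q$, it follows that

$$\frac{q\cdot\tilde y}{\|\tilde y\|}\ge\|y\|-\frac{32n^4\delta}\kappa>(1-\varepsilon)\|y\| .$$

Each $F_i$ is a rational function of degree $O(nr)$, and each $\chi_i$ is one of degree $O(nr^2)$. All have positive denominators. Multiply $\tilde y$ by $\sum\chi_i$ and by the square of the product of the denominators of the $\chi_i$. This gives a polynomial map of degree $O(n^2r^2)=O(n^2\ln^4(1/\varepsilon))$ with the same direction as $\tilde y$, which completes the proof.
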